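# A Short Proof of the Corrected Mistake Bound for Exact Passive-Aggressive Learning Under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Under bandit feedback, a multiclass learner is told only whether its guess was right. Arora and Manwani (2020) introduced the algorithm EPABF for this setting. Their main theorem bounds its expected squared loss in terms of the loss of any fixed linear classifier. We show with two examples that the theorem is false for inputs of unrestricted length, whatever its constants. We then give a short proof of a corrected bound, valid for every input sequence. The correction is one factor measuring the growth of the input norms, and linear dependence on it is unavoidable. With $K$ classes, the original bound follows, even without its term in the norm of the classifier, whenever no input is more than $K$ times as long as an earlier one. The proof uses one projection inequality and one explicit feasible point. It needs no Lagrange multipliers, step sizes or support classes.

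## 1. Introduction

In online multiclass classification, a learner assigns one of $K$ labels to each example in a stream. With full information it is then shown the true label. With bandit feedback it learns only whether its own label was correct.

EPABF (Arora and Manwani, 2020) builds $K$ hinge losses from this single bit, and moves to the nearest weights at which all of them vanish. Let $L$ be its total squared loss, $L_U$ that of a fixed weight matrix $U$, and $R$ the largest input norm. Theorem 3 of that paper asserts that, for every sequence and every $U$,

$$
\mathbb E[L]\le\Big(c_1R\|U\|+c_2\sqrt{\mathbb E[L_U]}\Big)^2. \tag{1}
$$

The constants are expressed through $\alpha=K^3/\gamma^2+1$, where $\gamma$ is the exploration rate. Greek letters are missing from the copy available to us, so we have reconstructed $\alpha$ and we read $c_2=4\alpha$. Our proof covers every $c_1\ge0$ and every $c_2\ge4\alpha$. The smaller readings $c_2=4$ and $c_2=4\sqrt\alpha$ are false even for unit inputs (Example 2).

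The contributions of this paper are the following.

1. We show that (1) **cannot be proved as stated**. Without a condition on the input norms, it fails for all constants (Example 1).
2. We prove a corrected bound for all sequences (Theorem 2). It implies (1) with $c_1=0$ under a mild condition, which normalized inputs always satisfy.
3. We prove a version for every single run, without expectations (Theorem 3). Its ideal case, $L_U=0$, needs no condition on the norms.

The proof of the main result consists of Section 4 and the two paragraphs following Theorem 2.

## 2. Related Work

**Learning Under Full Information Setting**

Passive-aggressive learning is due to Crammer et al. (2006). For binary labels and *unit-norm* inputs, they prove $L\le(\|u\|+2\sqrt{L_u})^2$ by telescoping the squared distance to $u$ and substituting the explicit step size. Matsushima et al. (2010) solve the multiclass update exactly by identifying its active constraints, the support classes. Manwani and Chandra (2018) give a bound of the shape (1) for ranking. Their argument substitutes the multipliers into the telescoping sum, estimates cross terms over the support sets, and solves a quadratic inequality.

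Our Lemma 1 is the argument of Crammer et al., with the step size replaced by the standard obtuse-angle property of projections. Telescoping with monotone weights is also familiar, for instance from Zinkevich (2003).

**Learning Under Bandit Feedback**

The sampling rule and the unbiased importance weight come from the Banditron (Kakade et al., 2008). Arora and Manwani (2020) combine them with support classes. Their proof of (1) is in a supplementary file that we could not consult, and we know of no other proof. Our comparison of methods is therefore with the arguments described above. What we add is the choice of feasible points, the observation that $\mathbb E[L_U]\ge T$ over $T$ trials, and the correction for the input norms.

## 3. Exact Passive-Aggressive Learning Under Bandit Feedback

Fix $K\ge2$, $\gamma\in(0,1/2)$ and examples $(x_t,y_t)\in\mathbb R^d\times[K]$ for $t=1,\dots,T$. We take $x_t\ne0$, since otherwise the EPABF update is undefined. A classifier is a matrix $W\in\mathbb R^{K\times d}$ with rows $w_1,\dots,w_K$. Vectors carry the Euclidean norm and matrices the Frobenius norm. Vector inequalities and $[\cdot]_+=\max(\cdot,0)$ are taken entrywise.

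The learner starts at $W_1=0$. At trial $t$, let $\hat y_t$ index a largest entry of $W_tx_t$. The learner draws its guess $\tilde y_t$ from the distribution $P_t$ and computes $a_t$, where

$$
P_t(r)=(1-\gamma)\,\mathbb I[r=\hat y_t]+\frac\gamma K,\qquad a_t=\frac{\mathbb I[\tilde y_t=y_t]}{P_t(\tilde y_t)}.
$$

The loss of $W$ for class $r\in[K]$ is $[1-a_t\,w_{\tilde y_t}\cdot x_t+w_r\cdot x_t]_+$. Let $\mathbf 1$ be the all-ones vector and $e_j$ the $j$-th unit vector. The $K$ losses form the vector

$$
\ell_t(W)=[\mathbf 1-B_t(a_t)Wx_t]_+,\qquad\text{where}\quad B_t(s)=s\,\mathbf 1e_{\tilde y_t}^{\top}-I.
$$

Arora and Manwani define three updates.

1. **EPABF:** $W_{t+1}$ is the point nearest to $W_t$ in the closed convex set $F_t=\{W: B_t(a_t)Wx_t\ge\mathbf 1\}$.
2. **EPABF-I:** $W_{t+1}$ minimizes $\frac12\|W-W_t\|^2+C\|\ell_t(W)\|_1$, where $C>0$.
3. **EPABF-II:** $W_{t+1}$ minimizes $\frac12\|W-W_t\|^2+C\|\ell_t(W)\|^2$.

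We work from these defining problems and do not rely on the published formulas for their solutions. The algorithm is EPABF unless stated otherwise. The quantities in (1) are

$$
L=\sum_{t=1}^T\|\ell_t(W_t)\|^2,\qquad L_U=\sum_{t=1}^T\|\ell_t(U)\|^2,\qquad R=\max_t\|x_t\|.
$$

To measure how much longer later inputs are than earlier ones, put

$$
R_t=\max_{s\ge t}\|x_s\|,\qquad \rho_t=\frac{R_t}{\|x_t\|},\qquad \mu=\frac1T\sum_{t=1}^T\rho_t^2 .
$$

If the norms are equal or non-increasing, then $\mu=1$.

## 4. Proposed Approach: Comparison with Feasible Points

Every class has probability between $\gamma/K$ and $1-\gamma/2$. Hence

$$
a_t=0\qquad\text{or}\qquad 1+\gamma/2\le a_t\le K/\gamma. \tag{2}
$$

For $z\in\mathbb R^K$ and $j=\tilde y_t$, we have $B_t(s)z=z_j(s\mathbf 1-e_j)-z'$, where $z'$ is $z$ with entry $j$ set to zero. For $s\ge1$, the triangle and Cauchy–Schwarz inequalities give

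$$
\|B_t(s)z\|^2\le\big(\|s\mathbf 1-e_j\|^2+1\big)\|z\|^2=(Ks^2-2s+2)\|z\|^2\le Ks^2\|z\|^2. \tag{3}
$$

Since $B_t(0)=-I$, both cases of (2) give $\|B_t(a_t)z\|\le\sqrt\alpha\,\|z\|$.

**Lemma 1** *On every run of EPABF, for every $U$ and every choice of points $V_t\in F_t$,*

$$
\sqrt L\le\sqrt\alpha\,\bigg(R\|U\|+2\sqrt{\sum_t R_t^2\,\|V_t-U\|^2}\bigg).
$$

**Proof.** Put $D_t=W_{t+1}-W_t$, and define $p,q\in\mathbb R^T$ by $p_t=R_t\|D_t\|$ and $q_t=R_t\|V_t-U\|$. Since $W_{t+1}\in F_t$, we have $0\le\ell_t(W_t)\le[B_t(a_t)D_tx_t]_+$. Thus $\sqrt L\le\sqrt\alpha\,\|p\|$.

Moving from $W_{t+1}$ towards $V_t$ stays in $F_t$, so it cannot decrease the distance to $W_t$. Hence $\langle D_t,V_t-W_{t+1}\rangle\ge0$, and

$$
\begin{aligned}
\|W_t-U\|^2-\|W_{t+1}-U\|^2&=\|D_t\|^2-2\langle D_t,W_{t+1}-U\rangle\\
&\ge\|D_t\|^2-2\|D_t\|\,\|V_t-U\|.
\end{aligned}
$$

Multiply by $R_t^2$ and sum over $t$. Since $R_t$ is non-increasing and $W_1=0$, the left side sums to at most $R^2\|U\|^2$. The right side sums to $\|p-q\|^2-\|q\|^2$. So $\|p-q\|\le R\|U\|+\|q\|$, and therefore $\|p\|\le R\|U\|+2\|q\|$. ∎

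## 5. Mistake Bound Analysis

**Theorem 2 (Corrected Mistake Bound of EPABF)** *For every sequence of examples and every fixed $U$,*

$$
\mathbb E[L]\le\frac{\mu}{K^2}\,(4\alpha)^2\;\mathbb E[L_U].
$$

*In particular, if $\mu\le K^2$, then (1) holds for all $c_1\ge0$ and $c_2\ge4\alpha$.*

**Proof.** Let every row of $V_t$ equal $x_t/\big((a_t-1)\|x_t\|^2\big)$. Since $B_t(a_t)\mathbf 1=(a_t-1)\mathbf 1$, we have $B_t(a_t)V_tx_t=\mathbf 1$, so $V_t\in F_t$. Apply Lemma 1 with the zero matrix as comparator. By (2), $|a_t-1|\ge\gamma/2$, so

$$
L\le4\alpha\sum_t\frac{K\rho_t^2}{(a_t-1)^2}\le\frac{16\alpha K}{\gamma^2}\,\mu T\le\frac{\mu}{K^2}(4\alpha)^2\,T .
$$

It remains to show that $\mathbb E[L_U]\ge T$. Given the past, $a_t\,u_{\tilde y_t}\cdot x_t$ has mean $u_{y_t}\cdot x_t$. Thus $1-a_t\,u_{\tilde y_t}\cdot x_t+u_{y_t}\cdot x_t$ has mean $1$. Its positive part is entry $y_t$ of $\ell_t(U)$. That entry has mean at least $1$, and hence mean square at least $1$. Summing over $t$ finishes the proof. ∎

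The condition $\mu\le K^2$ holds whenever no input is more than $K$ times as long as an earlier one. This includes all sequences with norms in $[R/K,R]$.

The proof also shows a limitation of (1) itself: its right side is always at least $c_2^2T$. The inequality controls the squared surrogate loss, but gives no nontrivial bound on the number of wrong guesses. Likewise, the ideal case $L_U=0$ can occur on individual runs but never in expectation. A second choice of feasible points gives a bound for individual runs.

**Theorem 3 (Pathwise Bound of EPABF)** *On every run and for every $U$,*

$$
L\le\bigg(\sqrt\alpha\,R\|U\|+\frac{4\alpha}{K}\sqrt{\sum_t\rho_t^2\,\|\ell_t(U)\|^2}\bigg)^2 .
$$

**Proof.** Let $b_t=a_t/(a_t-1)$. The matrix $\mathbf 1e_{\tilde y_t}^\top$ is idempotent and $a_tb_t=a_t+b_t$, so $B_t(a_t)B_t(b_t)=I$. Put

$$
V_t=U+B_t(b_t)\,\ell_t(U)\,x_t^\top/\|x_t\|^2 .
$$

Then $B_t(a_t)V_tx_t=B_t(a_t)Ux_t+\ell_t(U)\ge\mathbf 1$, so $V_t\in F_t$. Either $b_t=0$, or $b_t=1/(1-P_t(\tilde y_t))\in[1,2/\gamma]$ and (3) applies. In both cases,

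$$
R_t\|V_t-U\|\le\frac{2\sqrt K}{\gamma}\rho_t\|\ell_t(U)\|\le\frac{2\sqrt\alpha}{K}\rho_t\|\ell_t(U)\|.
$$

Now apply Lemma 1. ∎

In the ideal case this gives $L\le\alpha R^2\|U\|^2$, for inputs of arbitrary lengths.

For completeness, we record bounds for the two relaxed updates, which need no correction for the norms. The argument is the standard one for implicit updates (see Kulis and Bartlett, 2010; Saha et al., 2012). We do not claim that the constants match those in Theorems 4 and 5 of Arora and Manwani.

**Theorem 4 (Bounds of EPABF-I and EPABF-II)** *On every run and for every $U$, EPABF-I satisfies*

$$
\sum_t\|\ell_t(W_t)\|_1\le\sum_t\|\ell_t(U)\|_1+\frac{\|U\|^2}{2C}+\frac{CK\alpha R^2T}{2},
$$

*and EPABF-II satisfies $L\le\big(\alpha R^2+\frac1{2C}\big)\big(\|U\|^2+2CL_U\big)$.*

**Proof.** Let $f_t$ be $\|\ell_t\|_1$ or $\|\ell_t\|^2$ respectively, and let $D_t=W_{t+1}-W_t$. The update objective is 1-strongly convex, so its value at $U$ exceeds its minimum by at least $\frac12\|U-W_{t+1}\|^2$. Summing over $t$ gives

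$$
\sum_t\big(\|D_t\|^2+2Cf_t(W_{t+1})\big)\le\|U\|^2+2C\sum_tf_t(U). \tag{4}
$$

Also, $\|\ell_t(W_t)-\ell_t(W_{t+1})\|\le\sqrt\alpha R\|D_t\|$. For EPABF-I this gives

$$
f_t(W_t)-f_t(W_{t+1})\le\sqrt{K\alpha}\,R\|D_t\|\le\frac{\|D_t\|^2}{2C}+\frac{CK\alpha R^2}{2}.
$$

For EPABF-II it gives, by Cauchy–Schwarz,

$$
f_t(W_t)\le\big(\sqrt\alpha R\|D_t\|+\|\ell_t(W_{t+1})\|\big)^2\le\Big(\alpha R^2+\frac1{2C}\Big)\big(\|D_t\|^2+2Cf_t(W_{t+1})\big).
$$

In each case, sum over $t$ and use (4). ∎

## 6. Counterexamples

Both examples have $d=1$, $T=2$, $R=1$ and $U=0$. Then $L_U=2K$, and the right side of (1) is $2Kc_2^2$.

**Example 1 (The correction is necessary).** Take any $K$, $\gamma$ and labels. Let $x_1=\varepsilon\in(0,1)$ and $x_2=-1$. With probability at least $\gamma^2/4$ both guesses are wrong, so that $a_1=a_2=0$. On this event $F_1=\{W:W\le-\mathbf 1/\varepsilon\}$. Hence $W_2=-\mathbf 1/\varepsilon$ and $\ell_2(W_2)=(1+1/\varepsilon)\mathbf 1$. Since $\mu=(1+\varepsilon^{-2})/2$,

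$$
\mathbb E[L]\ge\frac{\gamma^2}{4}K\Big(1+\frac1\varepsilon\Big)^2\ge\frac{\gamma^2}{4}\,\mu\;\mathbb E[L_U].
$$

As $\varepsilon\to0$, this contradicts (1) for any constants depending only on $K,\gamma,R,T$. It also shows that $\mu$ in Theorem 2 cannot be replaced by any function that is $o(\mu)$.

**Example 2 (The constant $4\sqrt\alpha$ is too small).** Take $K=2$, $x_1=1$, $x_2=-1$ and $y_1=y_2=1$, where class 1 is the class that wins the initial tie.

The first guess is right with probability $1-\gamma/2\ge1/2$. The constraints are then $(a_1-1)w_1\ge1$ and $a_1w_1-w_2\ge1$, with $a_1=1/(1-\gamma/2)$. The shortest solution of the first constraint also satisfies the second, so $W_2=(2/\gamma-1,\,0)^\top$.

Now $\hat y_2=2$, so the second guess is right with probability $\gamma/2$. In that case $a_2=2/\gamma$, and the loss for class 2 is $1+(2/\gamma)(2/\gamma-1)\ge2/\gamma^2$. Thus $\mathbb E[L]\ge\gamma^{-3}$.

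For $\gamma=10^{-3}$ and $c_2\le4\sqrt\alpha$, the right side of (1) is at most $64(8\cdot10^6+1)<10^9$, so (1) fails.

## 7. Conclusion

The published mistake bound of EPABF can fail when a very short input precedes a long one. Theorem 2 repairs it for all sequences, with the optimal order of dependence on $\mu$. When $\mu\le K^2$, it recovers the original inequality without the term in $\|U\|$. The proof never solves the update problem. It uses only that the update is a projection onto a set containing a known point, and that every fixed classifier has expected squared loss at least one per trial.
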